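# The counting bound for the unit-cost lattice programming gap is sharp up to a polynomial factor

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Lambda\subset\mathbb Z^d$ be a full-dimensional lattice whose lattice programming gap for the all-one cost vector is at most $h$. Counting residue classes gives $\det(\Lambda)\le\binom{d+h}{h}$. We show that for all $d,h\ge2$ this bound is attained up to a factor polynomial in $\min(d,h)$. If $d\ge h^{50}$, the quotient $\mathbb Z^d/\Lambda$ can be any abelian group of order at most $10^{-6}h^{-6}\binom{d+h}{h}$. For $d$ sufficiently large in terms of $h$, suitable cyclic groups lose only a factor $O(h\log h)$, and the same counting bound for the postage stamp problem is attained up to a factor $O(h^2\log h)$.

**Keywords:** group relaxations; lattice programming gap; additive bases; Cayley digraphs; postage stamp problem

**AMS Subject Classification:** 90C10; 11B13; 11H31; 05C25

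## 1. Introduction and statement of results

Let $\Lambda\subset\mathbb Z^d$ be a $d$-dimensional lattice, so that $\mathbb Z^d/\Lambda$ is an abelian group of order $\det(\Lambda)$. For a cost vector $\mathbf l\in\mathbb Q^d_{>0}$, the *lattice programming gap* of Hoşten and Sturmfels [7] is

$$\operatorname{gap}(\Lambda,\mathbf l)=\max_{\mathbf r\in\mathbb Z^d}\ \min\{\mathbf l\cdot\mathbf x:\ \mathbf x\equiv\mathbf r\ (\mathrm{mod}\ \Lambda),\ \mathbf x\in\mathbb Z^d_{\ge0}\}.$$

Aliev [2] proved that $\operatorname{gap}(\Lambda,\mathbf l)\le(\det(\Lambda)-1)\|\mathbf l\|_\infty$ and that equality occurs for every determinant. We study the opposite extreme, for the all-one cost vector $\mathbf 1$.

The lower bound in [1] reads $\operatorname{gap}(\Lambda,\mathbf 1)\ge\rho_d\det(\Lambda)^{1/d}-d$, where $\rho_d\sim d/e$ is the least covering radius of the standard simplex with respect to a lattice of determinant one. Its constant is optimal in each fixed dimension, but it gives no information unless $\det(\Lambda)$ is exponential in $d$. A bound that applies in every range comes from counting. Put

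$$N(d,h)=\max\{\det(\Lambda):\ \Lambda\subset\mathbb Z^d,\ \operatorname{gap}(\Lambda,\mathbf 1)\le h\}.$$

Every residue class must contain a nonnegative vector with coordinate sum at most $h$. Hence

$$N(d,h)\le\binom{d+h}{h}.\tag{1.1}$$

Equivalently, $N(d,h)$ is the largest order of an abelian Cayley digraph of degree at most $d$ and diameter at most $h$; see Wong and Coppersmith [18] and Dougherty and Faber [5].

For fixed $d$ and $h\to\infty$, the ratio of the two sides of (1.1) tends to the lattice covering density of a simplex. This density is $O(d^2)$ by a theorem of Ordentlich, Regev and Weiss [15]. The estimate was improved by Li and Liu [12], and then to $O(d\log d)$ in [14].

Much less was known for problems with many variables. For fixed $h$ and $d\to\infty$, the right side of (1.1) is asymptotic to $d^h/h!$, which is roughly $(ed/h)^h$. For large $h$, the constructions known to us reach only $(\kappa d/h)^h$ with $\kappa<3/2$; see Bevan, Erskine and Lewis [3]. They therefore lose a factor exponential in $h$. The standard argument with random generators loses a factor of order $\log\det(\Lambda)$, which is unbounded in $d$.

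Our first result removes both losses, and it does so for every group.

**THEOREM 1.1.** *Let $h\ge2$ and $d\ge h^{50}$, and let $G$ be a finite abelian group with*

$$|G|\le\frac{1}{10^{6}h^{6}}\binom{d+h}{h}.$$

*Then there is a lattice $\Lambda\subset\mathbb Z^d$ with $\mathbb Z^d/\Lambda\cong G$ and $\operatorname{gap}(\Lambda,\mathbf 1)\le h$.*

Let $b_h(G)$ be the least size of a set $A\subset G$ such that every element of $G$ is a sum of at most $h$ elements of $A$, with repetitions allowed. The problem of estimating such numbers goes back to Rohrbach [17], and Jia [9] showed that $b_h(G)=O_h(|G|^{1/h})$ for abelian $G$. Our proof determines the constant asymptotically. Uniformly over abelian groups with $|G|\ge h^{28h}$,

$$b_h(G)=\Bigl(1+O\Bigl(\frac{\log h}{h}\Bigr)\Bigr)\frac he\,|G|^{1/h}.\tag{1.2}$$

Combining Theorem 1.1 with a discrete form of the method of [15], we obtain an estimate for all values of the parameters.

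**THEOREM 1.2.** *There is an absolute constant $C$ such that for all $d,h\ge2$*

$$\frac{1}{\min(d,h)^{C}}\binom{d+h}{h}\le N(d,h)\le\binom{d+h}{h}.$$

For well-chosen cyclic groups the loss is smaller.

**THEOREM 1.3.** *Let $h\ge2$ and let $d$ be sufficiently large in terms of $h$. There is a lattice $\Lambda\subset\mathbb Z^d$ such that $\mathbb Z^d/\Lambda$ is cyclic, $\operatorname{gap}(\Lambda,\mathbf 1)\le h$ and*

$$\det(\Lambda)\ge\frac{1}{150\,h\log h}\binom{d+h}{h}.$$

The factor $h\log h$ has the same order as the density obtained by Krivelevich, Sudakov and Vu [11] for covering codes of radius $h$, where no group structure is required.

Finally, let $n(h,d)$ be the largest $n$ for which there are $d$ positive integers such that each of $1,\dots,n$ is a sum of at most $h$ of them, with repetitions allowed. Finding $n(h,d)$ is the *postage stamp problem* of Rohrbach [16]. Clearly $n(h,d)<N(d,h)$. For $d\to\infty$, the earlier constructions (see Mrose [13]) again fall short of (1.1) by a factor exponential in $h$.

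**THEOREM 1.4.** *There is an absolute constant $c>0$ such that for every $h\ge2$ and every $d$ sufficiently large in terms of $h$*

$$n(h,d)\ge\frac{c}{h^2\log h}\binom{d+h}{h}.$$

In particular, the lower and upper limits of $(h/d)\,n(h,d)^{1/h}$ as $d\to\infty$ both tend to $e$ as $h\to\infty$. We do not claim that the powers of $h$ in these theorems are optimal.

The proofs use random translates of arithmetic progressions whose differences come from the moment curve. The sums of any $h$ of these progressions are almost invariant under one common large box. So only a number of residue classes bounded in terms of $h$ has to be covered at random.

Two ingredients are borrowed. Over a finite field, lifting a covering by Vandermonde columns is the idea behind Davydov's constructions of covering codes [4]. The use of a correlation inequality to build random additive bases follows Erdős and Tetali [6].

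## 2. Coverings of finite groups and lattice programming gaps

Fix $h\ge2$ and put $J=\{1,\dots,h^2\}$. We call the elements of $J$ *labels*. The letter $B$ always denotes an $h$-element subset of $J$. Logarithms without a base are natural.

A family $(A_j)_{j\in J}$ of subsets of a finite abelian group $G$ is an *$h$-cover* if

$$G=\bigcup_B\ \sum_{j\in B}A_j .$$

Its *size* is $\sum_j|A_j|$. A family $(S_j)_{j\in J}$ is *complete* if $G=\sum_{j\in B}S_j$ for every $B$.

Suppose that $G$ has an $h$-cover of size at most $d$. List its elements as $a_1,\dots,a_d$, adding zeros if necessary. The kernel $\Lambda$ of the map $\mathbf x\mapsto\sum x_ia_i$ then satisfies

$$\mathbb Z^d/\Lambda\cong G,\qquad\operatorname{gap}(\Lambda,\mathbf 1)\le h.\tag{2.1}$$

**LEMMA 2.1.** *Let $H$ be a subgroup of $G$. Suppose that $G/H$ has an $h$-cover of size $k$ and that $H$ has a complete family with $|S_j|\le L$ for all $j$. Then $G$ has an $h$-cover of size at most $kL$.*

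PROOF. Choose representatives in $G$ for the elements of the cover, obtaining sets $A_j$. Each $y\in G$ lies in $\sum_{j\in B}A_j+H$ for some $B$, and this set equals $\sum_{j\in B}(A_j+S_j)$. Hence $(A_j+S_j)$ is an $h$-cover. $\square$

We use Janson's inequality in the following form.

**LEMMA 2.2** (see Theorem 2.18 in [8]). *Let $\mathcal F$ be a family of subsets of a finite set. Let $\Omega$ be a random subset whose elements are chosen independently, not necessarily with equal probabilities. Put*

$$\mu=\sum_{I\in\mathcal F}\Pr(I\subset\Omega),\qquad\Delta=\sum_{I\ne I',\ I\cap I'\ne\emptyset}\Pr(I\cup I'\subset\Omega),$$

*where the second sum is over ordered pairs from $\mathcal F$. The probability that $\Omega$ contains no member of $\mathcal F$ is at most $\exp(-\mu^2/(\mu+\Delta))$.*

The number of labels was chosen so that

$$\binom{h^2}{h}=\frac{h^{2h}}{h!}\prod_{i<h}\Bigl(1-\frac i{h^2}\Bigr)\ge\frac{h^{2h}}{2\,h!}.\tag{2.2}$$

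**LEMMA 2.3.** *Let $Y\subset G$ be nonempty. For each $B$ let $R_B\subset G$ have exactly $\sigma|G|>0$ elements. Suppose that*

$$\theta\ge4\log(2h|Y|),\qquad\sigma^{-1/h}\ge6\theta h.$$

*Then there are sets $A_j\subset G$ such that*

$$Y\subset\bigcup_B\Bigl(R_B+\sum_{j\in B}A_j\Bigr),\qquad\Bigl(\sum_j|A_j|\Bigr)^h\le\frac{e\,\theta\,h!}{\sigma}.$$

PROOF. Define $k>0$ by $\sigma k^h/h!=\theta$. Since $h!\ge(h/e)^h$, we have $k\ge2\theta h^2$. If $k\ge h^2|G|$, take $A_j=G$ for all $j$. Otherwise, put each pair $(j,a)\in J\times G$ into $\Omega$ independently with probability $k/(h^2|G|)$, and let $A_j=\{a:(j,a)\in\Omega\}$.

Fix $y\in Y$. Let $\mathcal F$ consist of all sets $\{(j,a_j):j\in B\}$ with $y-\sum a_j\in R_B$. Each $B$ contributes $\sigma|G|^h$ sets. By (2.2),

$$\mu=\binom{h^2}{h}\sigma\Bigl(\frac k{h^2}\Bigr)^h\ge\frac\theta2.$$

Now fix $I\in\mathcal F$ and consider the sets $I'\in\mathcal F$ with $|I\cap I'|=i$, where $1\le i\le h-1$. There are $\binom hi$ choices of the intersection and at most $h^{2(h-i)}/(h-i)!$ choices of the remaining labels. The remaining group elements can then be chosen in at most $\sigma|G|^{h-i}$ ways. Therefore

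$$\frac\Delta\mu\le\sum_{i=1}^{h-1}\binom hi\frac{\sigma k^{h-i}}{(h-i)!}\le\theta\Bigl(\Bigl(1+\frac hk\Bigr)^h-1\Bigr)\le\frac{2\theta h^2}{k}\le1.$$

By Lemma 2.2, some element of $Y$ is left uncovered with probability at most $|Y|e^{-\theta/4}\le1/(2h)$.

By Markov's inequality, $|\Omega|\le(1+1/h)k$ with probability at least $1/(h+1)>1/(2h)$. Hence some outcome covers $Y$ and satisfies $|\Omega|^h\le ek^h$. $\square$

We finish this section with some notation. Put

$$\mathbf v_j=(1,j,\dots,j^{h-1})^t,\qquad M=(h^2)!,\qquad K=h^{30h^2},$$

and let $V_B$ be the matrix with columns $\mathbf v_j$, $j\in B$. The rows of $V_B^{-1}$ are the coefficient vectors of the Lagrange polynomials $\prod_{j\in B\setminus\{i\}}(X-j)/(i-j)$. The denominator of such a polynomial divides $(i-1)!\,(h^2-i)!$, and hence divides $M$. The absolute values of the coefficients of its numerator sum to at most $(h^2+1)^h$. Thus, for every $B$,

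$$MV_B^{-1}\ \text{is integral},\qquad\|MV_B^{-1}\|\le K,\qquad\|V_B\|\le K,\tag{2.3}$$

where $\|\cdot\|$ is the operator norm induced by the maximum norm.

## 3. Proof of Theorem 1.1

We first construct the progressions in a cyclic group. In this section, boxes consist of integer points.

**LEMMA 3.1.** *Let $G$ be cyclic of order $n$. There are an integer $L\ge1$ and subsets $S_j$, $R_B$, $W$, $Y$ of $G$ such that:*

- *(i) $|S_j|\le L$, and the sets $R_B$ have a common cardinality between $(1-2/K)^hL^h$ and $L^h$;*
- *(ii) $R_B+W\subset\sum_{j\in B}S_j$ for every $B$;*
- *(iii) $Y+W=G$ and $|Y|\le K^{5h}$;*
- *(iv) either $L=1$ or $(KL)^h\le n$.*

PROOF. Put $q=\lfloor n^{1/h}\rfloor$ and $w=\lfloor q/K^3\rfloor$. If $w=0$, then $n<K^{3h}$, and we take $L=1$, $S_j=R_B=W=\{0\}$ and $Y=G$.

Suppose that $w\ge1$ and put $L=K^2w$. Then $KL\le q$, which gives (iv). The homomorphism

$$\varphi:\mathbb Z^h\to G=\mathbb Z/n\mathbb Z,\qquad\varphi(\mathbf z)=z_1+z_2q+\dots+z_hq^{h-1},$$

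is injective on $[0,q)^h$. Since $n<(2q)^h$, it maps $[0,2^hq)^h$ onto $G$. Define

$$S_j=\{\varphi(t\mathbf v_j):0\le t<L\},\qquad R_B=\varphi\bigl(V_B[Kw,L-Kw)^h\bigr),\qquad W=\varphi\bigl(M[0,w)^h\bigr).$$

The matrix $V_B$ is nonsingular and maps $[0,L)^h$ into $[0,q)^h$. Hence $|R_B|=(L-2Kw)^h$, which proves (i).

Let $\mathbf t\in[Kw,L-Kw)^h$ and $\mathbf z\in[0,w)^h$. Then

$$V_B\mathbf t+M\mathbf z=V_B\bigl(\mathbf t+MV_B^{-1}\mathbf z\bigr).$$

By (2.3), the vector in parentheses is an integer point of $[0,L)^h$. This proves (ii).

Finally, the interval $[0,2^hq)$ is covered by

$$M\Bigl\lceil\frac{2^hq}{Mw}\Bigr\rceil\le M+2^{h+1}K^3\le K^5$$

translates of $\{0,M,\dots,(w-1)M\}$. Taking products and applying $\varphi$ gives (iii). $\square$

**LEMMA 3.2.** *Put $\theta=20000\,h^6$. Every finite abelian group $G$ with $|G|\ge h^{28h}$ has an $h$-cover of size at most $(2e\theta\,h!\,|G|)^{1/h}$.*

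PROOF. We use induction on $|G|$. Let $r$ be the least number of generators of $G$.

Suppose first that $r\le30h^2$. Write $G$ as a product of $r$ cyclic groups and apply Lemma 3.1 to each factor. Let $L$, $S_j$, $R_B$, $W$, $Y$ be the products of the objects obtained. Then $|S_j|\le L$, property (ii) holds, and $Y+W=G$. Moreover,

$$|R_B|\ge(1-2/K)^{hr}L^h\ge L^h/2$$

and

$$4\log(2h|Y|)\le4\log(2h)+18000\,h^5\log h\le\theta.$$

Put $\sigma=|R_B|/|G|$. If $L=1$, then $\sigma=1/|G|$. Otherwise $\sigma\le K^{-h}$ by (i) and (iv). In both cases $\sigma^{-1/h}\ge h^{28}\ge6\theta h$.

Let $(A_j)$ be given by Lemma 2.3. Then

$$G=Y+W\subset\bigcup_B\Bigl(\sum_{j\in B}A_j+R_B+W\Bigr)\subset\bigcup_B\ \sum_{j\in B}(A_j+S_j).$$

Thus $(A_j+S_j)$ is an $h$-cover. The $h$-th power of its size is at most $e\theta\,h!\,L^h/\sigma\le2e\theta\,h!\,|G|$.

Suppose now that $r>30h^2$. For some prime $p$, the group $G$ has a subgroup $H\cong(\mathbb Z/p\mathbb Z)^{2h^2}$. The quotient $G/H$ needs at least $28h^2$ generators. So $|G/H|\ge2^{28h^2}\ge h^{28h}$, and the induction hypothesis applies to $G/H$.

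Identify $H$ with $F^h$, where $F$ is the field with $p^{2h}\ge h^2$ elements. Choose distinct $\alpha_j\in F$ for $j\in J$. Any $h$ of the lines $F\cdot(1,\alpha_j,\dots,\alpha_j^{h-1})$ span $F^h$. These lines therefore form a complete family of sets of cardinality $|H|^{1/h}$, and Lemma 2.1 completes the induction. $\square$

Let $G$ be as in Theorem 1.1. Since $d\ge h^2$, we have $\binom{d+h}h\le e\,d^h/h!$. Hence $2e\theta\,h!\,|G|\le d^h$. If $|G|\ge h^{28h}$, Lemma 3.2 gives an $h$-cover of size at most $d$.

If $|G|<h^{28h}$, take the product of $G$ with a cyclic group so that the order of the product lies in $[h^{28h},2h^{28h}]$. Apply Lemma 3.2 and project to $G$. This gives an $h$-cover of size at most $(4e\theta)^{1/h}h^{29}\le h^{41}\le d$. In both cases Theorem 1.1 follows from (2.1).

Lemma 3.2 and Stirling's formula also give the upper estimate in (1.2). The lower estimate follows from (1.1), which implies $b_h(G)\ge(h!\,|G|)^{1/h}-h$.

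## 4. Proof of Theorem 1.2

Put $m=\min(d,h)$ and $s=d+h$. All implied constants in this section are absolute.

First note that

$$N(d,h)\ge\lfloor s/m\rfloor^m\ge(2e)^{-m}\binom sh.\tag{4.1}$$

Indeed, let $b=\lfloor s/m\rfloor$. If $d\le h$, use the lattice $b\mathbb Z^d$. If $d>h$, use the cyclic group of order $b^h$ with the generators $tb^i$, where $1\le t<b$ and $0\le i<h$.

By (4.1), we may assume that $m$ exceeds any given absolute constant. The range $d\ge h^{50}$ is covered by Theorem 1.1. When $d$ and $h$ are polynomially related, we follow [15] in using the following Kakeya-type estimate.

**LEMMA 4.1** (see Theorem 1 in [10]). *Let $1\le r\le n$. If $U\subset\mathbb F_p^n$ contains a translate of every $r$-dimensional subspace, then*

$$|U|\ge\bigl(1+(p-1)p^{-r}\bigr)^{-n}p^n.$$

**LEMMA 4.2.** *If $m$ is sufficiently large and $\max(d,h)\le m^{50}$, then $N(d,h)\ge m^{-O(1)}\binom sh$.*

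PROOF. Put $R=s/m\ge2$. Choose a prime $p$ with

$$4(s/d)\log s\le p\le8(s/d)\log s.$$

Let $r$ be the least integer with $p^{r-1}\ge s$. For large $m$ we have $p\le s$, so $p^r\le s^3$.

We first reserve $u$ generators such that every element of $\mathbb F_p^r$ is a sum of at most $v$ of them. Let $\mathbf e_1,\dots,\mathbf e_r$ be a basis of $\mathbb F_p^r$.

- If $d\le h$, put $b=\lfloor R\rfloor\le p$ and take the $\tau=r\lceil\log_bp\rceil$ generators $b^i\mathbf e_j$, where $0\le i<\lceil\log_bp\rceil$. Then $u=\tau$ and $v=(b-1)\tau$ suffice.
- If $d>h$, every element is a subset sum of the $r\lceil\log_2p\rceil$ vectors $2^i\mathbf e_j$, where $0\le i<\lceil\log_2p\rceil$. Split these vectors into the least possible number $\tau$ of blocks of size at most $\lfloor\log_2R\rfloor$. Take all subset sums of each block as generators. Then $u\le R\tau$ and $v=\tau$ suffice.

In both cases $\tau=O(\log s/\log R)$. Put $d'=d-u$ and $h'=h-v$. The smaller of $d,h$ has decreased by $\tau$, and the larger by at most $R\tau$. For large $m$ we have $\tau\le m/4$, so $d'\ge d/2$ and $h'\ge h/2$.

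Each unit decrease of the smaller parameter divides the binomial coefficient by at most $2R$. Each unit decrease of the larger one divides it by at most $1+4/R$. Consequently,

$$\binom{d+h}h\Big/\binom{d'+h'}{h'}\le(2e^4R)^\tau\le R^{8\tau}=s^{O(1)}.\tag{4.2}$$

Let $X$ be the set of $\mathbf x\in\{0,\dots,p-1\}^{d'}$ with $\mathbf 1\cdot\mathbf x\le h'$. Among all nonnegative integer vectors with $\mathbf 1\cdot\mathbf x\le h'$, the proportion with $x_i\ge p$ for a given $i$ is at most

$$\Bigl(\frac{h'}{d'+h'}\Bigr)^p\le e^{-pd/(2s)}\le s^{-2}.$$

Hence $|X|\ge\frac12\binom{d'+h'}{h'}$. Let $n$ be the largest integer with $p^n\le|X|/4$. Since $|X|\le2^s$, we have $n\le s$.

For a uniformly random linear map $f:\mathbb F_p^{d'}\to\mathbb F_p^n$, the expected number of ordered pairs in $X$ with equal images is at most $|X|+|X|^2/p^n$. By the Cauchy–Schwarz inequality, some $f$ satisfies

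$$|f(X)|\ge\frac{|X|^2}{|X|+|X|^2/p^n}\ge\frac45\,p^n.$$

We claim that $f(X)+H=\mathbb F_p^n$ for some subspace $H$ of dimension at most $r$. This is clear if $n\le r$. Otherwise

$$\bigl(1+(p-1)p^{-r}\bigr)^{-n}\ge e^{-n/s}\ge1/e>1/5.$$

By Lemma 4.1, there is an $r$-dimensional subspace $H$ none of whose translates lies in the complement of $f(X)$. This proves the claim.

Take the $d'$ images under $f$ of the standard basis vectors, together with the $u$ reserved generators mapped into $H$ by a linear surjection $\mathbb F_p^r\to H$. Every element of $\mathbb F_p^n$ is a sum of at most $h'+v=h$ of these $d$ elements. Thus

$$N(d,h)\ge p^n\ge\frac1{8p}\binom{d'+h'}{h'}.$$

The lemma follows from (4.2), since $p\le s\le2m^{50}$. $\square$

It remains to treat $h>d^{50}$. Choose $\Lambda\subset\mathbb Z^d$ attaining $N(d,d^2)$, and put $k=\lfloor s/(d^2+d)\rfloor$. Every integer vector has the form $k\mathbf x+\mathbf y$ with $\mathbf y\in\{0,\dots,k-1\}^d$. Hence

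$$\operatorname{gap}(k\Lambda,\mathbf 1)\le kd^2+(k-1)d\le h.$$

Also $kd^2\ge s(d-1)/(d+1)$. By Lemma 4.2,

$$N(d,h)\ge k^dN(d,d^2)\ge d^{-O(1)}\frac{(kd^2)^d}{d!}\ge d^{-O(1)}\frac{s^d}{d!}\ge d^{-O(1)}\binom sh.$$

Together with (1.1), this proves Theorem 1.2.

## 5. Proof of Theorem 1.3

If $q$ is coprime to $M$, the subgroups generated by the $\mathbf v_j$ form a complete family in $\mathbb Z^h/q\mathbb Z^h$. We perturb the lattice $q\mathbb Z^h$ so that the quotient becomes cyclic, while the sets grow only by an amount independent of $q$.

**LEMMA 5.1.** *If $q$ is a positive integer coprime to $M$, then the cyclic group of order $q^h$ has a complete family with $|S_j|\le q+K^2+1$ for all $j\in J$.*

PROOF. Let $E$ be the $h\times h$ matrix with $E\mathbf e_i=\mathbf e_{i+1}$ for $i<h$ and $E\mathbf e_h=\mathbf 0$. Put

$$T=qI-ME,\qquad H=\mathbb Z^h/T\mathbb Z^h.$$

Then $|H|=q^h$, so multiplication by $M$ is an automorphism of $H$. The relations $M\mathbf e_{i+1}=q\mathbf e_i$ in $H$ show that $\mathbf e_1$ generates $H$. Thus $H$ is cyclic.

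Fix $B$ and consider the homomorphism $\mathbb Z^h\to H$ that sends $\mathbf t$ to the class of $V_B\mathbf t$. It is surjective, because $V_B\mathbb Z^h\supset M\mathbb Z^h$ by (2.3).

The matrix

$$T_B=V_B^{-1}TV_B=qI-(MV_B^{-1})EV_B$$

is integral and nonsingular, and $\|T_B\|\le q+K^2$. Since $V_BT_B=TV_B$, the kernel of our homomorphism contains $T_B\mathbb Z^h$. Every integer vector can be reduced modulo this lattice into the parallelepiped $T_B[-1/2,1/2]^h$. Hence every element of $H$ is the class of $V_B\mathbf t$ for some integer vector $\mathbf t$ with $\|\mathbf t\|_\infty\le(q+K^2)/2$.

The sets $S_j=\{t\mathbf v_j+T\mathbb Z^h:\ t\in\mathbb Z,\ |t|\le(q+K^2)/2\}$ therefore form the required family. $\square$

Put $D=h^{12h}$ and $\theta=52\,h\log h$. Apply Lemma 2.3 with $G=Y=\mathbb Z/D\mathbb Z$ and $R_B=\{0\}$. Its hypotheses hold, since $4\log(2hD)\le\theta$ and $h^{12}\ge6\theta h$. We obtain an $h$-cover of $\mathbb Z/D\mathbb Z$ of size at most

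$$k=(e\theta\,h!\,D)^{1/h}.$$

For large $d$, let $q\equiv1\pmod M$ be the largest integer with $k(q+K^2+1)\le d$. By Lemmas 2.1 and 5.1, the cyclic group of order $Dq^h$ has an $h$-cover of size at most $d$.

As $d\to\infty$ we have $q\sim d/k$, and so

$$Dq^h\sim\frac{d^h}{e\theta\,h!}\sim\frac1{52e\,h\log h}\binom{d+h}h.$$

Since $52e<150$, Theorem 1.3 follows from (2.1).

## 6. Proof of Theorem 1.4

Expansion in base $\lfloor d/h\rfloor+1$ gives $n(h,d)\ge(d/h)^h-1$. By decreasing $c$, we may therefore assume that $h$ is large.

We will construct a labelled basis for one fixed interval and lift it with Lemma 5.1. The label $1$ is reserved for correcting the carry that arises in the lifting. Put

$$n_0=h^{10h},\qquad\theta=80\,h^2\log h,\qquad k=(e^3\theta\,h!\,n_0)^{1/h}.$$

**LEMMA 6.1.** *For sufficiently large $h$ there are sets $A_j\subset\{0,\dots,n_0\}$, $j\in J$, such that*

$$h|A_1|+\sum_{j\ne1}|A_j|\le k,\tag{6.1}$$

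*and every integer in $[h^{8h},n_0]$ belongs to $\sum_{j\in B}A_j$ for some $B$ containing $1$.*

PROOF. For $\alpha>0$, let $w_\alpha(x)$ be the coefficient of $z^x$ in $(1-z)^{-\alpha}$. The convolution of $w_\alpha$ and $w_{\alpha'}$ is $w_{\alpha+\alpha'}$, and $w_1\equiv1$. From the formula $w_\alpha(x)=\prod_{i=1}^x(1+(\alpha-1)/i)$ we obtain, for $0<\alpha<1$,

$$w_\alpha(x)\le(x+1)^{\alpha-1},\qquad\sum_{x=0}^{n_0}w_\alpha(x)=w_{1+\alpha}(n_0)\le(en_0)^\alpha.\tag{6.2}$$

We also need the following estimate, for $0<\alpha<1$ and integers $y\ge2$:

$$\Phi_\alpha(y):=\sum_{x=0}^yw_\alpha(x)^2\,w_{1-\alpha}(y-x)\le4(1+\log y)\,y^{-\min(\alpha,1-\alpha)}.\tag{6.3}$$

In the terms with $x\ge y/2$, bound one factor $w_\alpha(x)$ by $2y^{\alpha-1}$. The remaining sum is at most $w_1(y)=1$. In the other terms, use $w_{1-\alpha}(y-x)\le2y^{-\alpha}$ together with

$$\sum_{x<y/2}w_\alpha(x)^2\le\sum_{t=1}^yt^{2\alpha-2}\le(1+\log y)\,y^{\max(2\alpha-1,0)}.$$

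This proves (6.3).

Put $\beta=(\theta\,h!)^{1/h}$, so that $h/e\le\beta\le h$ for large $h$. For $j\in J$ and $0\le x\le n_0$, put $x$ into $A_j$ independently with probability $\beta w_{1/h}(x)/h^2$.

Fix an integer $y\in[h^{8h},n_0]$. Apply Lemma 2.2 to the sets $\{(j,x_j):j\in B\}$ with $1\in B$ and $\sum x_j=y$. By the convolution identity and (2.2),

$$\mu=\binom{h^2-1}{h-1}\Bigl(\frac\beta{h^2}\Bigr)^h\ge\frac\theta{2h}=4\log n_0.$$

To estimate $\Delta$, consider two such sets $I,I'$ with $|I\setminus I'|=i$, where $1\le i\le h-1$. The values in $I\setminus I'$ and in $I'\setminus I$ have a common sum $x$, and those in $I\cap I'$ sum to $y-x$. The expected number of chosen $i$-element sets whose values sum to $x$ is at most $\beta^iw_{i/h}(x)/i!$. Hence

$$\Delta\le\sum_{i=1}^{h-1}\frac{\beta^{h+i}}{(h-i)!\,(i!)^2}\,\Phi_{i/h}(y)=\theta\sum_{i=1}^{h-1}\binom hi\frac{\beta^i}{i!}\,\Phi_{i/h}(y).$$

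Write $t=\min(i,h-i)$. If $t=i$, then $\beta^i/i!\le h^t$. If $t=h-i$, then $\beta^i/i!\le\theta(h/\beta)^t\le\theta e^t$. In both cases $\binom hi\beta^i/i!\le\theta h^{2t}$. Since $y^{1/h}\ge h^8$, inequality (6.3) gives

$$\Delta\le8\theta^2(1+\log n_0)\sum_{t\ge1}h^{-6t}=O\Bigl(\frac{\log^3h}h\Bigr).$$

For large $h$ we thus have $\Delta\le\mu$, and $y$ has no representation with probability at most $e^{-\mu/2}\le n_0^{-2}$. So all the required integers are represented with probability at least $1-1/n_0$.

By (6.2), the left side of (6.1) has expectation at most

$$(1+1/h)\,\beta\,(en_0)^{1/h}\le\frac k{1+1/h}.$$

By Markov's inequality, (6.1) holds with probability at least $1/(h+1)>1/n_0$. Some outcome therefore has both properties. $\square$

Let $q\equiv1\pmod M$ and put $Q=q^h$. Take the complete family of Lemma 5.1, and represent its sets as $S_j\subset\{0,\dots,Q-1\}$. Put $b=2h^8q$. Our stamps are the positive integers in the sets

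$$Q\bigl(A_1+\{0,\dots,h-1\}\bigr)+S_1,\qquad QA_j+S_j\quad(j\ne1),\qquad\{tb^i:1\le t<b,\ 0\le i<h\},$$

where multiplication by $Q$ denotes dilation.

We claim that every integer $y\in[0,n_0Q]$ is a sum of at most $h$ stamps. If $y<b^h$, expand $y$ in base $b$.

Otherwise write $y=Qy_1+y_0$ with $0\le y_0<Q$. Then $2^hh^{8h}\le y_1\le n_0$, so Lemma 6.1 applies to $y_1-(h-1)$. It gives a set $B$ containing $1$ and elements $x_j\in A_j$ with

$$\sum_{j\in B}x_j=y_1-(h-1).$$

Since the family $(S_j)$ is complete, there are $s_j\in S_j$ and an integer $\kappa$ with

$$\sum_{j\in B}s_j=y_0+\kappa Q,\qquad0\le\kappa\le h-1.$$

Therefore

$$y=\bigl(Q(x_1+h-1-\kappa)+s_1\bigr)+\sum_{j\in B\setminus\{1\}}(Qx_j+s_j).$$

Each of the $h$ summands is a stamp or zero. This proves the claim.

By (6.1), the number of stamps is at most $k(q+K^2+1)+2h^9q$. Since $k\ge h^{11}/e$, for large $h$ this is at most

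$$\Bigl(1+\frac1{2h}\Bigr)kq+k(K^2+1).$$

If $d$ is sufficiently large in terms of $h$, we can choose $q\equiv1\pmod M$ so that this quantity is at most $d$ and $q\ge d/((1+1/h)k)$. Then

$$n(h,d)\ge n_0q^h\ge\frac{d^h}{e^4\theta\,h!}\ge\frac1{80e^5\,h^2\log h}\binom{d+h}h.$$

This proves Theorem 1.4.
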